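\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{thm}{Theorem}[section]
\renewcommand{\thethm}{\arabic{section}.\arabic{thm}}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\title{\bfseries\scshape Attainable limits of eigenvector partial sum processes of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

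\begin{abstract}
We study the processes $\sqrt{N/2}\sum_{\alpha\le Nt}(\langle\bq_\alpha,\bu_k\rangle^2-1/N)$, where the $\bq_\alpha$ are deterministic unit vectors and $\bu_k$ is a bulk eigenvector of a real Wigner matrix with finite moments. For a continuous symmetric $F>-1$, we prove that a Gaussian process with covariance $s\wedge t+\int_0^s\int_0^tF$ is a universal limit of such processes if and only if, for every $\theta\in(0,1)$ and all large $N$, there are $N$ lines whose squared cosines are exactly $\theta(1+F(\alpha/N,\beta/N))/N$. This is a condition of Benigni and Rezaei Feyzabady, with free signs and an arbitrarily small slack. With their choice of signs the limit is not Gaussian, even for the GOE. We then show that the condition cannot be replaced by an effective one: it is undecidable whether the sum of a Brownian motion and a given independent Gaussian random polynomial is such a limit. The proofs rest on a simultaneous flattening theorem for finite families of matrices and on $\mathrm{MIP}^*=\mathrm{RE}$.
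\end{abstract}

\section{Introduction and main results}

An eigenvector of a large Wigner matrix is expected to look like a uniform point of the sphere, and this has been confirmed for increasingly fine statistics. Its projections on fixed directions are asymptotically Gaussian \cite{BY17}, with quantitative versions in \cite{BL26}. Its quadratic forms obey the Eigenstate Thermalization Hypothesis \cite{CES21}. For a bulk eigenvector $\bu_k$ and a traceless symmetric matrix $A$ of large effective rank, they fluctuate as
\[
\sqrt{\frac{N}{2\langle A^2\rangle}}\,\langle\bu_k,A\bu_k\rangle\xrightarrow[N\to\infty]{(d)}\mathcal N(0,1),\qquad\text{where }\langle A\rangle=\tfrac1N\Tr A,
\]
see \cite{BL22,CES22,BC24}.

Benigni and Rezaei Feyzabady \cite{BR25} turned this into a functional limit theorem for H\"older families $(A_t)$ of bounded norm. By building $A_t$ from a Karhunen--Lo\`eve expansion, they obtained a large class of Gaussian processes as limits. They also considered partial sums, which are the local counterparts of the classical eigenvector processes of \cite{Sil81,DR12,BG12,BPZ14}. For unit vectors $\bq_1,\dots,\bq_N\in\R^N$ and $t\in[0,1]$, these are
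\begin{equation}\label{eq:X}
X(t)=\sqrt{\frac N2}\,\langle\bu_k,A_t\bu_k\rangle,\qquad A_t=\sum_{\alpha\le Nt}\Big(\bq_\alpha\bq_\alpha^\top-\frac{\Id}{N}\Big).
\end{equation}
In terms of the Gram matrix $\Gamma_{\alpha\beta}=\langle\bq_\alpha,\bq_\beta\rangle$,
\begin{equation}\label{eq:cov}
\langle A_sA_t\rangle=\frac{\lfloor Ns\rfloor\wedge\lfloor Nt\rfloor}{N}-\frac{\lfloor Ns\rfloor\lfloor Nt\rfloor}{N^2}+\frac1N\sum_{\substack{\alpha\le Ns,\ \beta\le Nt\\ \alpha\ne\beta}}\Gamma_{\alpha\beta}^2 .
\end{equation}
An orthonormal basis gives the Brownian bridge. To reach the covariance
\[
K_F(s,t)=s\wedge t+\int_0^s\!\!\int_0^tF(x,y)\,\mathrm dy\,\mathrm dx,
\]
it is proposed in \cite[Section III]{BR25} to take
\begin{equation}\label{eq:unsigned}
\Gamma_{\alpha\beta}=\delta_{\alpha\beta}+\frac{1-\delta_{\alpha\beta}}{\sqrt N}\sqrt{1+F\Big(\frac\alpha N,\frac\beta N\Big)},
\end{equation}
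provided this matrix is positive semidefinite. The authors remark that they know of no alternative to checking this one function at a time. In this paper we determine how far the construction can be improved. We find which $K_F$ can be reached when all families of unit vectors are allowed, and we show that no algorithm recognizes them.

\begin{defn}[Wigner matrices]
A Wigner matrix is a real symmetric $N\times N$ matrix with independent entries up to symmetry, distributed as $\chi_{\rm od}/\sqrt N$ off the diagonal and as $\chi_{\rm d}/\sqrt N$ on it. The variables $\chi_{\rm od},\chi_{\rm d}$ do not depend on $N$, are centered, have finite moments of all orders, and $\E\chi_{\rm od}^2=1$.
\end{defn}

Throughout, $F:[0,1]^2\to(-1,\infty)$ is continuous and symmetric. For $N\ge2$, let $\theta_N(F)$ be the largest $\theta$ for which there are unit vectors in $\R^N$ with
\begin{equation}\label{eq:angles}
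\langle\bq_\alpha,\bq_\beta\rangle^2=\frac\theta N\Big(1+F\Big(\frac\alpha N,\frac\beta N\Big)\Big)\qquad\text{for all }1\le\alpha<\beta\le N.
\end{equation}
Every smaller $\theta\ge0$ is then possible too, by taking convex combinations of $\Gamma$ and $\Id$. Thus $\theta_N(F)\ge1$ means that \eqref{eq:unsigned} is positive semidefinite for some choice of signs of the square roots.

\begin{thm}\label{thm:main}
The limit $\theta_c(F)=\lim_N\theta_N(F)$ exists in $(0,\infty]$, and the following are equivalent.
\begin{enumerate}
\item[(i)] There are deterministic unit vectors, depending on $N$, such that for the Gaussian Orthogonal Ensemble (GOE) the finite-dimensional distributions of $X$ converge to those of a centered Gaussian process with covariance $K_F$.
\item[(ii)] $\theta_c(F)\ge1$.
\item[(iii)] There are deterministic unit vectors, depending on $N$, such that for every Wigner matrix, every $\tau>0$ and all indices $k\in[\tau N,(1-\tau)N]$, the process $X$ converges in distribution in $D[0,1]$ to a continuous centered Gaussian process with covariance $K_F$.
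\end{enumerate}
If $\theta_c(F)>1$, the vectors in (iii) can be chosen so that \eqref{eq:angles} holds with $\theta=1$ for all large $N$ and $\sup_{N,t}\|A_t\|<\infty$.
\end{thm}

We call $F$ \emph{attainable} when these conditions hold. Nothing is assumed in (i) about the angles or about $\|A_t\|$, and by \eqref{eq:cov} the covariance only sees averages of $\Gamma_{\alpha\beta}^2$ over macroscopic blocks. The point of the theorem is that prescribing each of the $\binom N2$ angles costs asymptotically nothing more.

Up to scaling the GOE is a generalized Wigner matrix, so (ii) is also necessary for a limit theorem valid over the whole class considered in \cite{BR25}. We do not claim (iii) for nonconstant variance profiles, where two-resolvent asymptotics depend on the profile \cite{ADXY24}.

The freedom to choose signs is essential. For \eqref{eq:unsigned} the norm $\|A_1\|$ is of order $\sqrt N$, so the main theorem of \cite{BR25} does not apply, and the Gaussian limit indicated there for this example does not hold.

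\begin{prop}\label{prop:unsigned}
Suppose that \eqref{eq:unsigned} is the Gram matrix of the $\bq_\alpha$ along a sequence $N\to\infty$. Then, for the GOE, no subsequence of $X(1)$ has a Gaussian limit.
\end{prop}

One would like to replace (ii) by a test that can be carried out on $F$. Our second main result rules this out, even for very regular processes. Let $\mathcal P$ be the set of symmetric polynomials $F(x,y)$ with rational coefficients that are nonnegative and of positive type on $[0,1]^2$. For $F\in\mathcal P$, the function $K_F$ is the covariance of $\mathbf B+\mathbf G$, where $\mathbf B$ is a Brownian motion and $\mathbf G$ is an independent Gaussian random polynomial.

\begin{thm}\label{thm:undec}
\begin{enumerate}
\item[(a)] No algorithm decides whether a given $F\in\mathcal P$ is attainable, even under the promise that $\theta_c(F)=\infty$ or $\theta_c(F)<1$.
\item[(b)] For every computable $\Phi:\mathcal P\to\mathbb N$ there is an attainable $F\in\mathcal P$ such that, for all $N\le\Phi(F)$ and all unit vectors $\bq_1,\dots,\bq_N\in\R^N$,
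\[
\sup_{s,t\in[0,1]}\big|\langle A_sA_t\rangle-K_F(s,t)\big|>1 .
\]
\end{enumerate}
\end{thm}

The obstruction comes from the completely positive semidefinite cone of Laurent and Piovesan \cite{LP15}. Its link with quantum correlations is due to Sikora and Varvitsiotis \cite{SV17} and to Man\v{c}inska and Roberson, and the undecidability is that of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}. Combining these (Lemma \ref{lem:Lambda}) is routine. The main new tool, which takes us from averaged to exact angles, is the following.

\begin{thm}[Simultaneous flattening]\label{thm:flat}
Let $M_{ab}$, $1\le a<b\le n$, be real $r\times r$ matrices and let $\eps\in(0,1)$. For every large enough $y$ there are an integer $D\in[y,(1+\eps)y]$ and orthogonal matrices $V_1,\dots,V_n$ of size $L=rD$ with the following property. Whenever $M_{ab}\ne0$, the matrix
\[
V_a^\top(M_{ab}\otimes\Id_D)V_b
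\]
has at most $\eps L$ zeros in each row and each column, and the square of each of its nonzero entries lies between $(1-\eps)\langle M_{ab}M_{ab}^\top\rangle/L$ and $(1+\eps)\langle M_{ab}M_{ab}^\top\rangle/L$. Here $\langle\cdot\rangle=\frac1r\Tr$.
\end{thm}

Only $n$ changes of basis are available to flatten $\binom n2$ arbitrary matrices. The scalar case $r=1$ follows from the existence of real mutually unbiased bases \cite{WB05,BSTW05}, which are our building blocks. The closest other results we know concern a single matrix: nearly flat orthogonal matrices \cite{JM15}, and the flattening of a complex matrix by a similarity \cite{CCGH23}. The latter work also uses labellings of a graph with distinct differences, as we do in Step 2 below.

Section \ref{sec:ex} recovers the partial sum examples of \cite{BR25} with suitable signs, shows that a lower bound on $\theta_c$ has the optimal constant, and gives an explicit process $\mathbf B+\mathbf G$ that is not attainable.

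\section{Proof of main results}

We first state the two deep results that we use.

\begin{prop}[{\cite[Theorem 2.2]{BC24}}]\label{prop:BC}
Fix $p\in\mathbb N$ and $\tau,\delta>0$. Let $\bu_k$ be an eigenvector of a Wigner matrix with $k\in[\tau N,(1-\tau)N]$. Let $B_1,\dots,B_p$ be nonzero deterministic traceless symmetric matrices with $\langle B_i^2\rangle\ge N^{-1+\delta}\|B_i\|^2$. Then each joint moment of the variables $\sqrt{N/(2\langle B_i^2\rangle)}\,\langle\bu_k,B_i\bu_k\rangle$ differs by $o(1)$ from that of a centered Gaussian vector with covariances $\langle B_iB_j\rangle/\sqrt{\langle B_i^2\rangle\langle B_j^2\rangle}$.
\end{prop}

\begin{prop}[\cite{JNVWY}]\label{prop:MIP}
From a Turing machine $\mathcal M$ one can compute finite sets $\mathcal X,\mathcal Y,\mathcal A$ and rational numbers $c_{xyab}\ge0$, indexed by $x\in\mathcal X$, $y\in\mathcal Y$, $a,b\in\mathcal A$, such that
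\[
\sup\sum_{x,y,a,b}c_{xyab}\langle\psi,(E_{xa}\otimes E_{yb})\psi\rangle
\]
equals $1$ if $\mathcal M$ halts on the empty input and is at most $\frac12$ otherwise. The supremum runs over $d\in\mathbb N$, unit vectors $\psi\in\mathbb C^d\otimes\mathbb C^d$ and matrices $E_{za}\succeq0$ with $\sum_aE_{za}=\Id_d$ for all $z\in\mathcal X\sqcup\mathcal Y$.
\end{prop}

The measurements in \cite{JNVWY} are projective, which gives the same supremum by Naimark dilation.

We begin with the flattening theorem. Two orthogonal $d\times d$ matrices $\Psi,\Psi'$ are \emph{unbiased} if all entries of $\Psi^\top\Psi'$ are $\pm d^{-1/2}$. The next lemma is the construction of Wocjan and Beth \cite{WB05}.

\begin{lem}\label{lem:mub}
For every $n$ there is a set $\mathcal D_n\subset\mathbb N$ such that $n$ pairwise unbiased orthogonal matrices exist in each dimension $d\in\mathcal D_n$, and such that for every $\delta>0$ the set $\mathcal D_n$ meets $[y,(1+\delta)y]$ for all large $y$.
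\end{lem}

\begin{proof}
Let $\mathcal D_n$ consist of the squares of the numbers $s=2^i12^j$ with $i\ge0$, $j\ge n$. The second property holds because $\log12/\log2$ is irrational. Tensor products of the Hadamard matrices of orders $2$ and $12$ give an orthogonal $s\times s$ matrix with entries $\pm s^{-1/2}$. The ring $\mathcal R=\mathbb F_{2^{i+2j}}\times\mathbb F_{3^j}$ has $s$ elements and contains $c_1,\dots,c_n$ with invertible pairwise differences. For each $a$, the lines $\{(z,c_az+h):z\in\mathcal R\}$, $h\in\mathcal R$, partition $\mathcal R^2$. Placing the $s$ columns of our matrix on each of these lines gives an orthonormal basis of $\R^{\mathcal R^2}$. Lines of different slopes meet exactly once, so vectors from different bases have inner product $\pm1/s$.
\end{proof}

Let $\Xi$ be a finite set and $e\subset\Xi$ a pair. A family of orthogonal matrices $(\Psi^e_\xi)_{\xi\in\Xi}$ is \emph{tied at $e$} if the two members indexed by $e$ are equal and the members indexed by any other pair are unbiased. Such a family exists in every dimension $d\in\mathcal D_{|\Xi|}$.

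\begin{proof}[Proof of Theorem \ref{thm:flat}]
Operations of the form $(M_{ab})\mapsto(V_a^\top(M_{ab}\otimes\Id)V_b)$ are closed under composition. We perform three of them, with a small parameter $\delta\in(0,1)$. The first two do not depend on $y$.

\emph{Step 1: equalizing the nonzero entries.} Let $\Xi=\{1,\dots,n\}\times\{1,\dots,r\}$. To each nonzero entry $M_{ab}(x,x')$ associate the pair $e=\{(a,x),(b,x')\}$ and the modulus $m_e=|M_{ab}(x,x')|$. For $T$ large, Lemma \ref{lem:mub} gives $d_e\in\mathcal D_{nr}$ with
\[
T\le m_e\sqrt{d_e}\le(1+\delta)T\qquad\text{for every such }e.
\]
Take a family $(\Psi^e_\xi)_{\xi\in\Xi}$ tied at $e$ in dimension $d_e$, and set
\[
\Psi_\xi=\bigotimes_e\Psi_\xi^e,\qquad V_a=\bigoplus_{x=1}^r\Psi_{(a,x)},\qquad D_1=\prod_ed_e .
\]
The $(x,x')$ block of $V_a^\top(M_{ab}\otimes\Id_{D_1})V_b$ is $M_{ab}(x,x')\Psi_{(a,x)}^\top\Psi_{(b,x')}$. If it is nonzero and $e$ is the associated pair, its tensor factor at $e$ is the identity, and its factor at each $e'\ne e$ has entries $\pm d_{e'}^{-1/2}$. Its nonzero entries therefore have modulus $m_e\sqrt{d_e/D_1}$.

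Renaming the new matrices $M_{ab}$ and their size $r$, we may now assume that the moduli of all nonzero entries are within a factor $1+\delta$ of each other.

\emph{Step 2: removing most zeros.} Now let $e=\{a,b\}$, $a<b$, range over the pairs with $M_{ab}\ne0$, and let $g_e$ be the number of nonzero entries of $M_{ab}$. There are infinitely many primes $p\equiv-1\pmod{4r}$, and for each of them there is a Hadamard matrix of order $p+1$ \cite{Pal33}. We can thus take $\ell$ arbitrarily large such that there is an orthogonal matrix $H$ of size $R=r\ell$ with entries $\pm R^{-1/2}$. Choose new dimensions $d_e\in\mathcal D_n$ with
\[
(1+\delta)\ell g_e\le d_e\le(1+2\delta)\ell g_e ,
\]
and put $M'_{ab}=M_{ab}\otimes\Id_\ell$. We claim that there are maps $f^e_a,f^e_b:\{1,\dots,R\}\to\mathbb Z/d_e\mathbb Z$ such that
\begin{equation}\label{eq:label}
(x,x')\mapsto f^e_a(x)-f^e_b(x')\quad\text{is injective on }\{(x,x'):M'_{ab}(x,x')\ne0\}.
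\end{equation}

Indeed, $M'_{ab}$ is a direct sum of $\ell$ copies of $M_{ab}$, and we label the rows and columns of one copy at a time. At each stage, the set $U$ of residues not yet taken by the map \eqref{eq:label} has density at least $\delta/2$. Draw $2r$ independent uniform residues $\phi_1,\dots,\phi_r,\phi_1',\dots,\phi_r'$. By Jensen's inequality, the probability that all $r^2$ differences $\phi_x-\phi'_{x'}$ lie in $U$ is
\[
\E_\phi\Big[\Big(\E_{\phi'_1}\prod_{x=1}^r\mathbf 1_U(\phi_x-\phi'_1)\Big)^r\Big]\ge(\delta/2)^{r^2}.
\]
The probability that two of these differences coincide is at most $r^4/d_e$, which is smaller when $\ell$ is large. So the next copy can be labelled, and the claim follows.

Set $f^e_a=0$ when $a\notin e$. Take a family $(\Psi^e_a)_{a\le n}$ tied at $e$ in dimension $d_e$, and denote the columns of $\Psi^e_a$ by $\psi^e_a(c)$, $c\in\mathbb Z/d_e\mathbb Z$. For $z\le R$ and $\mathbf c=(c_e)_e$, define
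\[
\bv_a(z,\mathbf c)=\sum_{x=1}^RH_{xz}\ \be_x\otimes\bigotimes_e\psi^e_a\big(c_e+f^e_a(x)\big),
\]
where $(\be_x)$ is the standard basis. For fixed $a$, the tensors on the right form an orthonormal basis as $(x,\mathbf c)$ varies. Since $H$ is orthogonal, so do the $\bv_a(z,\mathbf c)$, and we take them as the columns of $V_a$. For $e=\{a,b\}$,
\[
\big\langle\bv_a(z,\mathbf c),(M'_{ab}\otimes\Id)\bv_b(z',\mathbf c')\big\rangle
=\frac1R\prod_{e'\ne e}d_{e'}^{-1/2}\sum_{x,x'}\pm M'_{ab}(x,x')\,\mathbf 1\{f^e_a(x)-f^e_b(x')=c'_e-c_e\}.
\]
By \eqref{eq:label}, the sum has exactly one nonzero term for $\ell g_e$ values of $c'_e-c_e$, and none for the other values. Hence the proportion of zeros in every row and every column is $1-\ell g_e/d_e\le2\delta$. The moduli of the nonzero entries of this matrix are still within a factor $1+\delta$ of each other.

\emph{Step 3: adjusting the size.} Finally use $V_a=\Id\otimes\Psi_a$, where $\Psi_1,\dots,\Psi_n$ are pairwise unbiased in dimension $d\in\mathcal D_n$. This preserves both properties obtained in Step 2. By Lemma \ref{lem:mub}, for large $y$ we can choose $d$ so that the total multiplicity $D$ lies in $[y,(1+\eps)y]$. The mean of the squared entries of the final $(a,b)$ matrix is $D\Tr(M_{ab}M_{ab}^\top)/L^2=\langle M_{ab}M_{ab}^\top\rangle/L$, in terms of the original $M_{ab}$. Taking $\delta$ to be a small multiple of $\eps$ completes the proof.
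\end{proof}

We now pass from averaged to exact angles. A \emph{correlation matrix} is a real positive semidefinite matrix with unit diagonal, that is, a Gram matrix of unit vectors. Given $m$, write $I_i=(\frac{i-1}m,\frac im]$. For a matrix of size $n$, write $J_i=\{\alpha:\alpha/n\in I_i\}$. We say that a continuous symmetric function $w:[0,1]^2\to(0,\infty)$ is \emph{realized on average} if, for all $m$ and all $\delta>0$, there are correlation matrices $\Gamma$ of arbitrarily large size $n$ with
\begin{equation}\label{eq:avg}
\Big|\frac1n\sum_{\substack{\alpha\in J_i,\ \beta\in J_j\\ \alpha\ne\beta}}\Gamma_{\alpha\beta}^2-\iint_{I_i\times I_j}w\Big|\le\delta\qquad\text{for all }i,j\le m.
\end{equation}

\begin{prop}\label{prop:exact}
Let $w$ be realized on average and let $\theta\in(0,1)$. There is a constant $C$ such that, for all large $N$, some $N\times N$ correlation matrix $\Gamma$ satisfies $\|\Gamma\|\le C$ and
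\[
\Gamma_{\alpha\beta}^2=\frac\theta N\,w\Big(\frac\alpha N,\frac\beta N\Big)\qquad\text{for all }\alpha\ne\beta.
\]
\end{prop}

\begin{proof}
Fix a small $\eps>0$. The constants in $O(\cdot)$ depend only on $\max w$. Choose $m$ so that $w$ varies by a factor at most $1+\eps$ on every square of side $1/m$. Apply \eqref{eq:avg} with $\delta$ small to get a correlation matrix $\Gamma^0$ of large size $n\ge\max(m,1/\eps)$, which stays fixed from now on.

Let $\mathfrak S$ be the group of permutations of $\{1,\dots,n\}$ preserving each $J_i$, and set
\[
M_{ab}=\diag\big(\Gamma^0_{\pi(a)\pi(b)}\big)_{\pi\in\mathfrak S},\qquad a,b\le n .
\]
After reordering, the block matrix $(M_{ab})$ is a direct sum of permuted copies of $\Gamma^0$. Its spectrum therefore lies in $[0,n]$, and $M_{aa}=\Id$. For distinct $a\in J_i$, $b\in J_j$ and uniform $\pi$, the pair $(\pi(a),\pi(b))$ is uniform among pairs of distinct indices in $J_i\times J_j$. If $\delta$ was small enough and $n$ large enough, \eqref{eq:avg} gives
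\[
\langle M_{ab}M_{ab}^\top\rangle=(1+O(\eps))\frac{w(a/n,b/n)}{n}\qquad(a\ne b).
\]

For large $N$, apply Theorem \ref{thm:flat} with $(1+\eps)N/n\le L\le(1+\eps)^2N/n$. The block matrix $(V_a^\top(M_{ab}\otimes\Id)V_b)_{a,b}$ again has spectrum in $[0,n]$ and identity diagonal blocks. Assign to each $\alpha\le N$ its own index in block number $\lceil n\alpha/N\rceil$. This is possible because $N/n+1\le L$. The corresponding principal submatrix $\widetilde\Gamma$ is an $N\times N$ correlation matrix of norm at most $n$. Each of its rows has at most $L+n\eps L=O(\eps N)$ zeros. With $w_{\alpha\beta}=w(\alpha/N,\beta/N)$, its nonzero off-diagonal entries satisfy
\[
\widetilde\Gamma_{\alpha\beta}^2=(1+O(\eps))\,w_{\alpha\beta}/N .
\]

It remains to round. Choose $\kappa=1-O(\eps)\le1$ such that $\kappa|\widetilde\Gamma_{\alpha\beta}|\le\sqrt{w_{\alpha\beta}/N}$ for all $\alpha\ne\beta$. Let $S$ be symmetric with zero diagonal and independent entries $S_{\alpha\beta}=\pm\sqrt{w_{\alpha\beta}/N}$, $\alpha<\beta$, with signs biased so that $\E S=\kappa(\widetilde\Gamma-\Id)$. Put $Y=S-\E S$. The variance of $Y_{\alpha\beta}$ is $O(\eps/N)$ where $\widetilde\Gamma_{\alpha\beta}\ne0$, and $O(1/N)$ elsewhere. Since also $Y_{\alpha\beta}^2=O(1/N)$,
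\[
\max_\alpha\sum_\beta\E Y_{\alpha\beta}^2=O(\eps),\qquad\sum_{\alpha,\beta}\E Y_{\alpha\beta}^4=O(\eps).
\]
Lata\l a's inequality \cite{Lat05} states that a matrix $Z$ with independent centered entries satisfies
\[
\E\|Z\|\le C_0\Big[\max_i\Big(\sum_j\E Z_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E Z_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E Z_{ij}^4\Big)^{1/4}\Big]
\]
with $C_0$ universal. Applied to the upper triangular part of $Y$, it gives $\E\|Y\|=O(\eps^{1/4})$. Some realization of $S$ therefore has spectrum in $[-1-O(\eps^{1/4}),\,n+O(\eps^{1/4})]$. If $\eps$ is small enough in terms of $\theta$, the matrix $\Gamma=\Id+\sqrt\theta\,S$ has the required properties.
\end{proof}

The next lemma gives two ways to realize a function on average.

\begin{lem}\label{lem:suff}
A continuous symmetric $w>0$ is realized on average in each of the following cases:
\begin{enumerate}
\item[(a)] $\int_0^1w(x,y)\,\mathrm dy\le1$ for all $x$;
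\item[(b)] $w(x,y)=\Tr(P(x)P(y))$ for a continuous function $P$ with values in the real positive semidefinite matrices of some size $d$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\omega_{ij}=\iint_{I_i\times I_j}w$. Form disjoint pairs of indices, $\lfloor(n-m)\omega_{ij}\rfloor$ of them between $J_i$ and $J_j$ for $i<j$, and $\lfloor(n-m)\omega_{ii}/2\rfloor$ of them inside $J_i$. This is possible because $(n-m)\sum_j\omega_{ij}\le n/m-1\le|J_i|$. Give the two members of a pair the same unit vector, and make the vectors orthogonal otherwise. Then \eqref{eq:avg} holds for large $n$.

(b) Put $\bv_\alpha=\sqrt d\,P(\alpha/n)^{1/2}\be_{\alpha\bmod d}$, so that $\frac1n\sum_{\alpha\in J_i}\bv_\alpha\bv_\alpha^\top\to\int_{I_i}P$. Let $\Gamma$ have unit diagonal and off-diagonal entries $\langle\bv_\alpha,\bv_\beta\rangle/\sqrt n$. For large $n$ it is the sum of a Gram matrix and a nonnegative diagonal matrix. The normalized sum in \eqref{eq:avg} tends to $\Tr(\int_{I_i}P\int_{I_j}P)=\iint_{I_i\times I_j}w$.
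\end{proof}

For the GOE, $\bu_k$ has up to sign the law of $\mathbf g/\|\mathbf g\|$, with $\mathbf g$ a standard Gaussian vector. We may thus write
\begin{equation}\label{eq:GOE}
X(t)=\frac N{\|\mathbf g\|^2}\,\widehat X(t),\qquad\widehat X(t)=\frac{\langle\mathbf g,A_t\mathbf g\rangle}{\sqrt{2N}},
\end{equation}
where $N/\|\mathbf g\|^2\to1$ in probability. The process $\widehat X$ is centered, and Wick's formula gives
\begin{equation}\label{eq:wick}
\E\widehat X(s)\widehat X(t)=\langle A_sA_t\rangle,\qquad\E\widehat X(t)^3=\frac{8\Tr A_t^3}{(2N)^{3/2}},\qquad\E\widehat X(t)^4\le15\langle A_t^2\rangle^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w=1+F$. If $0<\theta<\limsup\theta_N$, then $\theta w$ is realized on average, and Proposition \ref{prop:exact} gives $\liminf\theta_N\ge\theta$. Hence $\theta_c$ exists. Since \eqref{eq:avg} allows an error $\delta$, the same argument shows that for $\theta\in(0,\infty)$,
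\begin{equation}\label{eq:iff}
\theta w\text{ is realized on average}\iff\theta\le\theta_c(F).
\end{equation}
In particular $\theta_c>0$, by Lemma \ref{lem:suff}(a). It is clear that (iii) implies (i).

Assume (i). By \eqref{eq:GOE}, $\widehat X$ has the same finite-dimensional limits as $X$. By \eqref{eq:wick} and the Paley--Zygmund inequality, $\widehat X(t)^2\ge\langle A_t^2\rangle/2$ with probability at least $1/60$. Tightness of $\widehat X(t)$ thus forces $\langle A_t^2\rangle$ to stay bounded, and with it $\E\widehat X(t)^4$. By uniform integrability,
\begin{equation}\label{eq:covconv}
\langle A_sA_t\rangle\to K_F(s,t)\qquad\text{for all }s,t .
\end{equation}
Taking increments in both variables in \eqref{eq:cov}, we see that $w$ is realized on average. This proves (ii).

Assume (ii). Apply Proposition \ref{prop:exact} with a value of $\theta$ that tends to $1$ slowly enough as $N\to\infty$. We obtain vectors satisfying \eqref{eq:angles} with $\theta\to1$ and $\|\Gamma\|\le\log N$. If $\theta_c>1$, we instead apply the proposition to $\theta'w$ with parameter $1/\theta'$, where $1<\theta'<\theta_c$. This gives \eqref{eq:angles} with $\theta=1$ and $\|\Gamma\|$ bounded. In both cases \eqref{eq:covconv} holds, and $c/N\le\Gamma_{\alpha\beta}^2\le C/N$ for $\alpha\ne\beta$, with constants $0<c\le1\le C$.

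Let $s<t$ and $j=\lfloor Nt\rfloor-\lfloor Ns\rfloor$. Then $\|A_t-A_s\|\le\|\Gamma\|$, and
\[
\frac c2\,\frac jN\le\frac jN\Big(1-\frac jN+c\,\frac{j-1}N\Big)\le\langle(A_t-A_s)^2\rangle\le(1+C)\frac jN .
\]
So Proposition \ref{prop:BC}, with $\delta=1/4$, applies to every increment with $t-s\ge N^{-2/3}$. Together with \eqref{eq:covconv} and the method of moments, it gives convergence of the finite-dimensional distributions. Applied for each $N$ to the increment with the largest normalized fourth moment, it also gives, for large $N$,
\begin{equation}\label{eq:four}
\E|X(t)-X(s)|^4\le C'|t-s|^2\qquad\text{whenever }|t-s|\ge N^{-2/3}.
\end{equation}

Let $p=\lfloor N^{2/3}\rfloor$, and let $\widetilde X$ be the piecewise linear interpolation of $X$ at the points $i/p$. It satisfies \eqref{eq:four} for all $s,t$, with a larger constant, so it is tight in $C[0,1]$ by Kolmogorov's criterion. The function $t\mapsto X(t)+\lfloor Nt\rfloor/\sqrt{2N}$ is nondecreasing, and each cell of the grid contains at most $2N^{1/3}$ indices. Therefore
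\[
\sup_t|X(t)-\widetilde X(t)|\le\max_{i\le p}\Big|X\Big(\frac ip\Big)-X\Big(\frac{i-1}p\Big)\Big|+2N^{-1/6}.
\]
By \eqref{eq:four}, the maximum has fourth moment at most $C'/p$. Hence $X-\widetilde X\to0$ uniformly in probability, which proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unsigned}]
Let $Q$ be the square matrix with columns $\bq_\alpha$. Then $A_1=QQ^\top-\Id$ has the same spectrum as $\Gamma-\Id=Q^\top Q-\Id$. With $c=\min(1+F)>0$, we get
\[
\Tr A_1^3\ge N(N-1)(N-2)(c/N)^{3/2},\qquad\langle A_1^2\rangle\le\max(1+F).
\]
By \eqref{eq:wick}, $\widehat X(1)$ has bounded fourth moment and $\liminf\E\widehat X(1)^3\ge(2c)^{3/2}$. Every subsequential limit of $X(1)$ is thus centered with positive third moment.
\end{proof}

We turn to Theorem \ref{thm:undec}. Let $\mathcal{CS}^n_+$ be the set of matrices $(\Tr P_iP_j)_{i,j\le n}$, where the $P_i$ are real positive semidefinite matrices of an arbitrary common size \cite{LP15}. Direct sums show that it is a convex cone. Complex Hermitian $P_i$ give the same set, through the map
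\[
P\mapsto\frac1{\sqrt2}\begin{pmatrix}\operatorname{Re}P&-\operatorname{Im}P\\ \operatorname{Im}P&\operatorname{Re}P\end{pmatrix}.
\]
To see how the cone enters, split $[0,1]$ into $n$ equal intervals $I_i$ and put $J_i=\{\alpha:\alpha/N\in I_i\}$. For any unit vectors, the matrices $P_i=N^{-1/2}\sum_{\alpha\in J_i}\bq_\alpha\bq_\alpha^\top\succeq0$ satisfy
\begin{equation}\label{eq:P}
\Tr P_iP_j=\big\langle(A_{i/n}-A_{(i-1)/n})(A_{j/n}-A_{(j-1)/n})\big\rangle+\frac{|J_i||J_j|}{N^2}.
\end{equation}
The corresponding double increment of $K_F$ is $\delta_{ij}/n+\iint_{I_i\times I_j}F$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\begin{lem}\label{lem:Lambda}
From a Turing machine $\mathcal M$ one can compute an integer $n$ and a linear form $\Lambda$ on $n\times n$ matrices, with rational coefficients, such that the following holds. If $\mathcal M$ halts, then $\Lambda(Z^0)\le-\frac18$ for some $Z^0\in\mathcal{CS}^n_+$ with entries in $[0,1]$. Otherwise $\Lambda\ge0$ on $\mathcal{CS}^n_+$.
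\end{lem}

\begin{proof}
As shown in \cite{SV17}, the arrays $\langle\psi,(E_{xa}\otimes E_{yb})\psi\rangle$ of Proposition \ref{prop:MIP} are exactly the arrays $\Tr(R_{xa}R_{yb})$ with
\[
R_{za}\succeq0,\qquad\sum_aR_{za}=\rho\ \text{ for all }z,\qquad\|\rho\|_2=1.
\]
Indeed, in Schmidt bases of $\psi$ one takes for $\rho$ the diagonal matrix of Schmidt coefficients, $R_{xa}=\rho^{1/2}E_{xa}\rho^{1/2}$ and $R_{yb}=\rho^{1/2}E_{yb}^\top\rho^{1/2}$. These formulas can be inverted on the range of $\rho$.

For arbitrary positive semidefinite $\rho$ and $R_{za}$, put $\Delta_z=\sum_aR_{za}-\rho$ and $m=|\mathcal X|+|\mathcal Y|$, and define
\[
\Lambda=\frac34\|\rho\|_2^2+\frac{3m}2\sum_z\|\Delta_z\|_2^2-\sum_{x,y,a,b}c_{xyab}\Tr(R_{xa}R_{yb}).
\]
This is a rational linear form in the Gram matrix of these $n=1+m|\mathcal A|$ matrices. If $\mathcal M$ halts, a choice with $\Delta_z=0$, $\|\rho\|_2=1$ and last sum at least $\frac78$ gives $\Lambda\le-\frac18$. The entries of its Gram matrix lie in $[0,1]$ because $0\preceq R_{za}\preceq\rho$.

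Suppose that $\mathcal M$ does not halt. Let $\rho'=\rho+\sum_z|\Delta_z|$, so that $\rho'-\sum_aR_{za}\succeq0$ for every $z$. Adding this difference to one of the $R_{za}$ makes all the sums equal to $\rho'$ and does not decrease the last sum in $\Lambda$. By homogeneity and Proposition \ref{prop:MIP}, that sum is at most
\[
\frac12\|\rho'\|_2^2\le\frac12\Big(\|\rho\|_2+\sum_z\|\Delta_z\|_2\Big)^2\le\frac34\|\rho\|_2^2+\frac{3m}2\sum_z\|\Delta_z\|_2^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undec}]
From $\mathcal M$ we compute a finite list of elements of $\mathcal P$ such that:
\begin{enumerate}
\item[(1)] if $\mathcal M$ halts, then $\theta_c(F)=\infty$ for some $F$ in the list;
\item[(2)] otherwise $\sup_{s,t}|\langle A_sA_t\rangle-K_F(s,t)|>1$ for every $F$ in the list, every $N$ and all unit vectors, and this already holds on a finite grid independent of $N$.
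\end{enumerate}

Let $n,\Lambda$ be as in Lemma \ref{lem:Lambda}. Let $|\Lambda|$ be the sum of the moduli of the coefficients of $\Lambda$, and $\eta=1/(16(n+1)(1+|\Lambda|))$. Let $\mathcal Z$ be the finite set of positive semidefinite $n\times n$ matrices $Z$ with entries in $\eta\mathbb Z\cap[0,2]$ and $\Lambda(Z)<0$.

For $h\in\mathbb N$, let $p_j$ be the multiple of $\big(1-(x-\frac{2j-1}{2n})^2\big)^h$ with integral $1$ over $[0,1]$. It has rational coefficients and is nonnegative on $[0,1]$. The rational matrix $T_{ij}=\int_{I_i}p_j$ tends to $\Id$ as $h\to\infty$. For each $Z\in\mathcal Z$, a search therefore finds $h$ with $\Lambda(TZT^\top)<0$, and then $\lambda\in\mathbb N$ with $\lambda\Lambda(TZT^\top)<-6|\Lambda|$. The list consists of the polynomials
\[
F_Z(x,y)=\lambda\sum_{i,j}Z_{ij}\,p_i(x)p_j(y)\in\mathcal P,\qquad Z\in\mathcal Z .
\]

Suppose that $\mathcal M$ halts, and set $Z_{ij}=\eta\lceil Z^0_{ij}/\eta\rceil+n\eta\delta_{ij}$. The matrix $Z-Z^0$ is diagonally dominant, with entries in $[0,(n+1)\eta]$. It is thus a nonnegative combination of the matrices $\be_i\be_i^\top$ and $(\be_i+\be_j)(\be_i+\be_j)^\top$, which lie in $\mathcal{CS}^n_+$. Hence $Z_{ij}=\Tr P_iP_j$ for some real $P_i\succeq0$. Also $\Lambda(Z)\le-\frac18+\frac1{16}<0$, so $Z\in\mathcal Z$. Now
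\[
1+F_Z(x,y)=\Tr(P(x)P(y))\qquad\text{with}\qquad P(x)=1\oplus\sqrt\lambda\sum_ip_i(x)P_i .
\]
Lemma \ref{lem:suff}(b) applies to every positive multiple of this function, so $\theta_c(F_Z)=\infty$ by \eqref{eq:iff}. This proves (1).

Suppose next that, for some $Z\in\mathcal Z$ and some unit vectors, $|\langle A_sA_t\rangle-K_{F_Z}(s,t)|\le1$ for all $s,t\in\{0,\frac1n,\dots,1\}$. By \eqref{eq:P}, each entry of $(\Tr P_iP_j)\in\mathcal{CS}^n_+$ is then within $4+1+1$ of the corresponding entry of $\lambda TZT^\top$. So $\Lambda$ is negative at this element of $\mathcal{CS}^n_+$, and $\mathcal M$ halts. This proves (2).

In case (2), no $F$ in the list is attainable, by \eqref{eq:covconv}. Running an algorithm as in (a) on the list would therefore decide whether $\mathcal M$ halts, which proves (a).

If (b) failed for some $\Phi$, then $\mathcal M$ would halt if and only if some $F$ in the list, some $N\le\Phi(F)$ and some unit vectors in $\R^N$ satisfied $\sup_{s,t}|\langle A_sA_t\rangle-K_F(s,t)|\le1$. For given $F$ and $N$ this is a first-order statement about real numbers, which is decidable by Tarski's theorem \cite{Tar51}. We would again have decided the halting problem.
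\end{proof}

\section{Examples of attainable and unattainable processes}\label{sec:ex}

\paragraph{\normalfont\itshape Brownian motion.}
For $F=0$, the matrix \eqref{eq:unsigned} describes the equiangular family of \cite{BR25}, with all inner products equal to $N^{-1/2}$. Here $A_1=N^{-1/2}(N\bv\bv^\top-\Id)$ for a unit vector $\bv$, so that for any ensemble
\[
X(1)=\frac{N\langle\bv,\bu_k\rangle^2-1}{\sqrt2}\ge-\frac1{\sqrt2}.
\]
The limit cannot be a Brownian motion. On the other hand, Lemma \ref{lem:suff}(b) gives $\theta_c(0)=\infty$. By Theorem \ref{thm:main}, there is an equiangular family with inner products $\pm N^{-1/2}$ for which the observables are bounded and the limit is Brownian motion.

The example $F(x,y)=\pi^2\sin(\pi x)\sin(\pi y)$ of \cite{BR25} is recovered in the same way, with $P(x)=\diag(1,\pi\sin\pi x)$. In both cases the angles between the lines are the ones proposed there, and only the signs change.

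\paragraph{\normalfont\itshape Bounded row integrals.}
Lemma \ref{lem:suff}(a) and \eqref{eq:iff} give
\begin{equation}\label{eq:deg}
\theta_c(F)\ge\Big(1+\max_x\int_0^1F(x,y)\,\mathrm dy\Big)^{-1}.
\end{equation}
For instance, $F(x,y)=-a\cos(2\pi(x-y))$ is attainable for every $a\in(0,1)$, although it is not of positive type. For this $F$, independent uniform signs in \eqref{eq:unsigned} cannot go beyond $\theta=\frac14$, by the semicircle law.

The bound \eqref{eq:deg} cannot be improved by any constant factor. Let $1<c'<c$. Take a continuous symmetric $1+F>0$ with row integrals at most $c$ that is close in $L^1$ to $2c'\,\mathbf 1\{(x-\frac12)(y-\frac12)<0\}$. For a process $G$ with covariance $K_F$, the variance of $2G_{1/2}-G_1$ would be close to $1-c'<0$. Hence $\theta_c(F)<1$.

\paragraph{\normalfont\itshape An unattainable perturbation of Brownian motion.}
There are $5\times5$ positive semidefinite matrices with nonnegative entries outside the closure of $\mathcal{CS}^5_+$ \cite{FW14,LP15}. A quantitative form of this fact gives an explicit counterexample. Index the five intervals $I_i$ of length $\frac15$ modulo $5$, let $p_i(x)=10\sin^2(5\pi x)\mathbf 1_{I_i}(x)$, and set
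\[
F(x,y)=\sum_{i}\Big(20\,p_i(x)p_i(y)+12\,p_i(x)p_{i+1}(y)+12\,p_{i+1}(x)p_i(y)\Big).
\]
This function is nonnegative, and it is of positive type because $20+24\cos(4\pi/5)>0$. So $K_F$ is the covariance of $\mathbf B+\mathbf G$, with $\mathbf G$ an independent Gaussian process of rank five. We show that $F$ is not attainable.

Given $P,Q\succeq0$, decompose $P-Q=Y_+-Y_-$ into positive and negative parts, and put $R=P-Y_+=Q-Y_-$. Then
\[
\Tr PQ=\Tr R^2+\Tr PY_-+\Tr QY_+\ge\|R\|_2^2 .
\]
If $\Pi$ is the projection on the range of $Y_+$, then $P(\Id-\Pi)=R(\Id-\Pi)$ and $Q\Pi=R\Pi$. Both have Hilbert--Schmidt norm at most $\sqrt{\Tr PQ}$.

Now let $P_1,\dots,P_5\succeq0$ satisfy $\Tr P_i^2\le a$ and $\Tr P_{i-1}P_{i+1}\le\delta^2$. Let $\Pi_i$ be the projection associated with $(P,Q)=(P_{i+1},P_{i-1})$. Then
\begin{align*}
\Tr P_iP_{i+1}&\le\Tr\big(P_i(\Id-\Pi_{i+1})P_{i+1}\Pi_i\big)+2\delta\sqrt a\\
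&\le\tfrac12\|\Pi_iP_i\|_2^2+\tfrac12\|(\Id-\Pi_{i+1})P_{i+1}\|_2^2+2\delta\sqrt a .
\end{align*}
Summing over $i$ gives
\begin{equation}\label{eq:pent}
\sum_i\Tr P_iP_{i+1}\le\tfrac52a+10\,\delta\sqrt a .
\end{equation}
If $F$ were attainable, \eqref{eq:covconv} and \eqref{eq:P} would give matrices with
\[
\Tr P_i^2\to20.24,\qquad\Tr P_iP_{i+1}\to12.04,\qquad\Tr P_{i-1}P_{i+1}\to0.04 .
\]
In the limit, \eqref{eq:pent} would read $60.2\le50.6+2\sqrt{20.24}<59.6$, a contradiction.

\end{document}
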